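# The Price of Foresight for Barrier Functions: Sharp Margins for Linear Systems with Set-Valued Random Inputs and Convex Safe Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic difference inclusion is safe in the sense of Ghanbarpour and Sankaranarayanan if, with high probability, none of its trajectories is unsafe. The adversary who picks the trajectory thus sees all future random inputs. A supermartingale barrier function, however, only controls adversaries who see the past and the present. We measure this gap for systems $x^+\in Ax+W(v)$ with i.i.d. inputs and closed convex safe sets, which may vary with time.

If every $W(v)$ is a segment, a barrier function certifying probability $\rho$ for a safe set $K$ proves failure probability at most $2\rho/(1-\rho)$ for $K+(K-K)$. This set is $3K$ when $K=-K$. The barrier function need not be concave, and the bound is independent of the dimension, the horizon, the matrix $A$ and the input law. If the sets $W(v)$ are affine images of a symmetric convex body $U$, a bound linear in $\rho$ holds for $K+\lambda(K-K)$ whenever $\lambda$ exceeds the 1-summing constant $\kappa(U)$. This threshold is exact for every such $U$. Below it, in high enough dimension, the certified probability can be arbitrarily small while the true one is arbitrarily close to one. For a $d$-dimensional simplex the exact threshold is $d$. For symmetric $U$ and symmetric input laws, the safe set can be kept fixed and the input amplified instead, and the critical gain is $1+2\kappa(U)$.

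## 1 Introduction

A stochastic difference inclusion $x^+\in G(x,v)$ has two kinds of uncertainty. The input $v$ is random, and an adversary selects the next state from a set. Ghanbarpour and Sankaranarayanan [1] define its failure probability as the probability that *some* trajectory reaches the unsafe set. The trajectory may be chosen after the whole input sequence is known, so the adversary is *clairvoyant*. This is the appropriate notion when an attacker has forecasts, or when nothing is known about how the set-valued disturbance depends on the noise.

The standard certificate of safety is a nonnegative function with
$$\mathbb E\Big[\sup_{x^+\in G(x,v)}B(x^+)\Big]\le B(x).$$
As observed in [1, Section 5], this inequality cannot be iterated against a clairvoyant adversary. That paper gets around the obstacle by taking $G$ convex and $B$ concave, and imposing the inequality at the mean input. This excludes the quadratic and exponential certificates in common use. On the state space $\mathbb R^n$ it leaves only constant functions. The basic question therefore remains: *what does an ordinary barrier function prove about clairvoyant safety?*

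We answer this question for convex safe sets and systems
$$x^+\in Ax+W(v).$$
This class contains every convex map $G$ with nonempty compact values on the state space $\mathbb R^n$ (Lemma 2). A barrier function for $K$ proves clairvoyant safety for the enlarged set $K+\lambda(K-K)$, up to a constant factor in probability, provided that $\lambda$ exceeds a *critical margin*. Below that margin, no bound of this kind holds uniformly in the dimension. The margin depends only on the shape of the sets $W(v)$ (Theorem 19).

| $W(v)$ is an affine image of | Critical margin | Dilation factor if $K=-K$ |
|---|---|---|
| a segment | $1$ | $3$ |
| a disk | $\pi/2$ | $1+\pi$ |
| a square | $2$ | $5$ |
| a symmetric convex body $U$ | $\kappa(U)$ | $1+2\kappa(U)$ |
| a $d$-dimensional simplex | $d$ | $2d+1$ |

Conversely, clairvoyant safety for $K$ always yields a barrier function for $K$ (Lemma 8). Ordinary barrier functions therefore characterize safety in this class up to these margins and a constant factor.

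The upper bounds show that a clairvoyant adversary is dominated by a combination of two simple ones. One chooses at random, and the other follows directions fixed in advance (Sections 4 and 5). For the lower bounds, we build systems in which an adversary without foresight can gain in either of these ways, but almost never in both at once (Section 6). Section 7 restates the result as a gain margin, which is the more useful form for unbounded safe sets and infinite horizons.

### 1.1 Related Work

Stochastic barrier functions were developed by Prajna et al. [2] and Steinhardt and Tedrake [3]. Their converse theory rests on dynamic programming [4]; see Xue [5, 6] and Xue and Ong [7] for recent necessary and sufficient conditions for single-valued systems. For inclusions, the converse Lyapunov theorem of Teel et al. [8] requires causal solutions. Liu et al. [9] also trade a geometric margin for a simpler verification problem. They compare a Lipschitz system with its noise-free counterpart under sub-Gaussian noise, and their margin depends on the dimension and the horizon.

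Comparisons between clairvoyant and causal players are called prophet inequalities, and originate with Krengel and Sucheston [10]. The same authors found an optimal constant 3 in a different, scalar problem about betting on differences of nonnegative variables [11]. For subadditive objectives under downward-closed constraints, Rubinstein and Singla [12] obtain ratios polylogarithmic in the size of the problem. Our lower bound borrows from Babaioff et al. [13] the idea of punishing early commitment by making elements rarely active.

The upper bounds use classical tools: symmetrization [14], compression of families of sets [17], the arguments of Lévy and Hoffmann-Jørgensen, and the contraction principle [15]. Lemma 14 adapts Maurer's vector contraction inequality [16]. For segments, a comparison of *expectations* with some universal constant is already implicit in the work of Giné and Zinn [14]. Our contributions are the comparison of exit probabilities at every probability level, and the construction showing that the resulting margins are exact.

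**Notation.** Sums and multiples of sets are Minkowski operations. A set $C$ is *symmetric* if $C=-C$, and $h_C(y)=\sup_{x\in C}\langle y,x\rangle$. A *convex body* is a compact convex set with nonempty interior. We write $t_+=\max(t,0)$, and $\mathcal I_C$ for the indicator of $C$.

## 2 Preliminaries

This section introduces the systems, the two notions of failure probability and the constant $\kappa$. Measurability is discussed in Appendix A.2.

### 2.1 Stochastic Difference Inclusions with Additive Inputs

Fix an initial state $x_0\in\mathbb R^n$ and consider
$$\Sigma:\qquad x^+\in G(x,v)=Ax+W(v).\tag{1}$$
A trajectory satisfies $x_{k+1}=Ax_k+w_k$ with $w_k\in W(v_k)$. The following assumption is in force throughout.

**Assumption 1.** The inputs $v_0,v_1,\dots$ are i.i.d. random vectors with values in a Borel set $\mathcal V$. The map $W$ is measurable and has nonempty, compact, convex values.

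No stability or moment condition is imposed. The next elementary fact relates (1) to the convex maps of [1].

**Lemma 2.** *If $G:\mathbb R^n\times\mathcal V\rightrightarrows\mathbb R^n$ has a convex graph and nonempty compact values, then $G(x,v)=Ax+G(0,v)$ for some matrix $A$.*

**Proof.** See Appendix A.1. ∎

**Definition 3 (Shape).** Let $U\subset\mathbb R^d$ be compact and convex. The system $\Sigma$ has *shape* $U$ if $W(v)=b(v)+M(v)U$ for measurable $b(v)\in\mathbb R^n$ and $M(v)\in\mathbb R^{n\times d}$.

**Example 4.** A noise vector with uncertain amplitude gives the segment $W(v)=[\sigma_1,\sigma_2]\,v$, whatever its dimension. Adding an uncertain offset along a fixed direction gives the shape of a square. A random load that the adversary splits among several destinations gives a simplex. The water tank and the matrix-valued example of [1] both have the shape of a segment.

### 2.2 Clairvoyant and Causal Safety

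A *tube* is a sequence $K=(K_k)_{k\ge0}$ of nonempty closed convex sets with $x_0\in K_0$. The unsafe set at time $k$ is the complement of $K_k$. A finite horizon $N$ is the case $K_k=\mathbb R^n$ for $k>N$. For $\lambda>0$, the tube $K^\lambda$ is given by
$$K_k^\lambda=\operatorname{cl}\big(K_k+\lambda(K_k-K_k)\big).$$
If $K_k$ has a center of symmetry, this is its dilation by $1+2\lambda$ about that center.

The reachable sets are $R_0=\{x_0\}$ and $R_{k+1}=AR_k+W(v_k)$. A *causal adversary* chooses $w_k\in W(v_k)$ as a measurable function of $v_0,\dots,v_k$ and of private randomness independent of the inputs.

**Definition 5 (Failure Probabilities).** The clairvoyant and causal failure probabilities are
$$p^\star(K)=\mathbb P(\exists k:\ R_k\not\subseteq K_k),\qquad p^{\rm c}(K)=\sup_{\text{causal}}\mathbb P(\exists k:\ x_k\notin K_k).$$

The first is the quantity in [1, Definition 14]. Clearly $p^{\rm c}(K)\le p^\star(K)$.

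### 2.3 The Summing Constant

**Definition 6.** For a symmetric convex body $U\subset\mathbb R^d$, let
$$\kappa(U)=\sup\frac{\sum_i h_U(y_i)}{\max_{u\in U}\sum_i|\langle y_i,u\rangle|},\tag{2}$$
where the supremum is over finite families of nonzero vectors.

This is the 1-summing norm of the identity on the normed space $(\mathbb R^d,h_U)$, and it lies in $[1,d]$. Pietsch's domination theorem [18] provides a symmetric probability measure $\nu$ on $U$ with
$$h_U(y)\le\kappa(U)\int|\langle y,u\rangle|\,\nu(du)\qquad\text{for all }y.\tag{3}$$
The constant is $1$ for a segment, $\pi/2$ for a disk, $2$ for a square and $d$ for a cross-polytope. For the ball and the cube it is asymptotic to $\sqrt{\pi d/2}$ [19].

## 3 Barrier Functions

**Definition 7 (Barrier Function).** A *barrier function* for $K$ is a sequence of upper or lower semicontinuous functions $B_k:\mathbb R^n\to[0,\infty)$ such that $B_k\ge1$ outside $K_k$ and
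$$\mathbb E\Big[\sup_{x^+\in G(x,v)}B_{k+1}(x^+)\Big]\le B_k(x)\qquad\text{for }x\in K_k.\tag{4}$$
Its *level* is $B_0(x_0)$.

This is a time-varying form of [1, Definition 29], with the level playing the role of the ratio $\delta/\Delta$ there. A standard dynamic programming argument identifies what such a function certifies.

**Lemma 8.** *The least level of a barrier function for $K$ is $p^{\rm c}(K)$. For a constant tube, it is attained by a time-invariant function.*

**Proof.** See Appendix A.2. ∎

In particular, there is always a barrier function of level at most $p^\star(K)$. Our task is to bound $p^\star$ in terms of $p^{\rm c}$. The following example shows that some structure, such as (1), is needed.

**Example 9 (A State-Dependent Convex Map).** Let $\mathcal X=\{(a_0,a_1,y)\in[0,1]^3:a_0+a_1\le1\}$ and $0<\eta<1$. Define $G$ on $\mathcal X\times[0,1]$ by
$$a_0^+,a_1^+\ge0,\quad a_0^++a_1^+\le\min(a_0,1-v)+\min(a_1,v),\quad y^+=(1-\eta)y+\eta(a_0+a_1).$$
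Its graph is convex. Let $v$ be a fair bit, $x_0=(\frac12,\frac12,0)$ and $K=\{x\in\mathcal X:y\le\sqrt\eta\}$.

The linear function $B=(y+2\eta(a_0+a_1))/\sqrt\eta$ satisfies (4) and has level $2\sqrt\eta$. A clairvoyant adversary puts all the mass on the coordinate that the next input preserves. Then $a_0+a_1=\frac12$ from time 1 onward, and $y\to\frac12$. So for any fixed $\lambda$ and small $\eta$, the system leaves $K^\lambda$ with probability one.

We return to (1) and reduce the problem to finitely many affine functions. Fix $N$ and write $w=(w_0,\dots,w_{N-1})$. A *test* is a function $\ell(w)=a(x_k)$, where $k\le N$ and $a$ is affine with $|a|\le1$ on $K_k$. Every test is affine in $w$:
$$\ell(w)=\ell(0)+\sum_{j<N}\langle c_j^\ell,w_j\rangle .$$
A *test family* is a finite nonempty set $\mathcal T=-\mathcal T$ of tests. Given one, put
$$f(w)=\max_{\ell\in\mathcal T}\ell(w)=\max_{\ell\in\mathcal T}|\ell(w)|,\qquad f^\star=\max\{f(w):w_j\in W(v_j)\text{ for all }j\}.$$

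**Lemma 10.** *Every causal adversary satisfies $\mathbb P(f(w)>1)\le p^{\rm c}(K)$. Moreover,*
$$p^\star(K^\lambda)\le\sup_{N,\mathcal T}\mathbb P(f^\star>1+2\lambda).$$

**Proof.** The first claim is immediate. For the second, let $x\notin K_k^\lambda$. Separation gives $y$ with $\langle y,x\rangle>\beta+\lambda(\beta-\alpha)$, where $\alpha$ and $\beta$ are the infimum and supremum of $\langle y,\cdot\rangle$ on $K_k$. In particular, both are finite. Enlarge $[\alpha,\beta]$ slightly and map it affinely onto $[-1,1]$. This gives an affine $a$ with $|a|\le1$ on $K_k$ and $a(x)>1+2\lambda$.

Since the last inequality is strict, a countable dense set of such functions serves all $x$. Exhaust the resulting countable set of tests by test families and apply monotone convergence. ∎

## 4 Polytopic Input Sets

In this section $W(v)=\operatorname{conv}\{w^1(v),\dots,w^m(v)\}$, where $m\ge2$ and the $w^i$ are measurable. This is the shape of a simplex of dimension $m-1$.

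Let $r_j^i(\ell,v_j)$ be the $i$-th largest of the numbers $\langle c_j^\ell,w^1(v_j)\rangle,\dots,\langle c_j^\ell,w^m(v_j)\rangle$. For $\mathbf v=(v_0,\dots,v_{N-1})$ and $\iota\in\{1,\dots,m\}^N$, put
$$S_\ell(\mathbf v,\iota)=\ell(0)+\sum_j r_j^{\iota_j}(\ell,v_j),\qquad w^\iota=\big(w^{\iota_j}(v_j)\big)_{j<N}.$$
The next lemma says that choosing random vertices is at least as dangerous as choosing random ranks.

**Lemma 11.** *For fixed $\mathbf v$ and uniformly distributed $\iota$,*
$$\mathbb P\big(\max_\ell S_\ell(\mathbf v,\iota)>1\big)\le\mathbb P\big(f(w^\iota)>1\big).$$

**Proof.** Replace the summand $\langle c_j^\ell,w^{\iota_j}(v_j)\rangle$ by $r_j^{\iota_j}(\ell,v_j)$, for one $j$ at a time and all $\ell$ simultaneously. Fix the coordinates of $\iota$ other than $\iota_j$. Before the replacement, let $E_\ell$ be the set of values of $\iota_j$ for which the sum indexed by $\ell$ exceeds 1. Afterwards this set is $\{1,\dots,|E_\ell|\}$. The union over $\ell$ then has size $\max_\ell|E_\ell|\le|\bigcup_\ell E_\ell|$, so the probability does not increase. ∎

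**Theorem 12.** *Suppose the input sets are polytopes with at most $m$ vertices, as above. If $K$ has a barrier function of level at most $\rho<1$, then*
$$p^\star(K^{m-1})\le\frac{m\rho}{(1-\rho)^{m-1}}.$$
*In particular, for segments, $p^\star(K^1)\le2\rho/(1-\rho)$.*

**Proof.** Fix a test family. Let $\mathbf v^1,\dots,\mathbf v^m$ be independent copies of the input sequence, and write $\mathbf i=(i,\dots,i)$. For the inputs $\mathbf v^1$ we have $f^\star=\max_\ell S_\ell(\mathbf v^1,\mathbf 1)$. Let $\ell$ be the first maximizer, which is a function of $\mathbf v^1$.

For a fixed test, always choosing the vertex of rank $i$ is a causal strategy. By Lemmas 8 and 10, conditionally on $\mathbf v^1$, each of the independent events $S_\ell(\mathbf v^i,\mathbf i)\ge-1$, for $2\le i\le m$, has probability at least $1-\rho$. Hence
$$\mathbb P\Big(\sum_{i=1}^mS_\ell(\mathbf v^i,\mathbf i)>m\Big)\ge(1-\rho)^{m-1}\,\mathbb P(f^\star>2m-1).\tag{5}$$

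Now take an independent uniform $\iota$. For $a=1,\dots,m$, let $\iota^a_j\equiv\iota_j+a\pmod m$ and $\tilde v_j^a=v_j^{\iota_j^a}$. Each pair $(\tilde{\mathbf v}^a,\iota^a)$ has the law of $(\mathbf v^1,\iota)$. Regrouping terms gives
$$\sum_{i=1}^mS_\ell(\mathbf v^i,\mathbf i)=\sum_{a=1}^mS_\ell(\tilde{\mathbf v}^a,\iota^a).$$
If this sum exceeds $m$, some term on the right exceeds 1. By Lemma 11, the left side of (5) is therefore at most $m\,\mathbb P(f(w^\iota)>1)$. This is at most $m\rho$, since choosing random vertices is causal. Lemma 10 completes the proof. ∎

The proof in fact gives the bound $m\rho_0/(1-\rho_1)^{m-1}$. Here $\rho_0$ is the exit probability of the single-valued system that picks a random vertex. The number $\rho_1$ is the supremum of $\mathbb P(R_k\not\subseteq H)$ over times $k$ and closed half-spaces $H\supseteq K_k$. A barrier condition for $\rho_0$ contains no supremum over next states, and $\rho_1$ involves only sums of independent scalar variables.

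## 5 Symmetric Input Sets

Counting vertices is wasteful for a cube and impossible for a ball. We now replace the vertex count by the summing constant.

**Assumption 13.** We have $W(v)=b(v)+D(v)$, with $b$ measurable and $D(v)$ symmetric. There are a number $\kappa\ge1$ and a measurable family of symmetric probability measures $\nu_v$ on $D(v)$ such that
$$h_{D(v)}(y)\le\kappa\int|\langle y,\xi\rangle|\,\nu_v(d\xi)\qquad\text{for all }y.$$

By (3), this holds with $\kappa=\kappa(U)$ for every system of symmetric shape $U$.

It also holds with $\kappa=d$ whenever the symmetric sets $D(v)$ have dimension at most $d$, where $d\ge1$. Indeed, choose a basis $\xi^1,\dots,\xi^r$ of the span of $D(v)$ that has maximal volume among bases contained in $D(v)$. By Cramer's rule, all points of $D(v)$ have coordinates in $[-1,1]$ in this basis. So the uniform measure on the points $\pm\xi^i$ works. If $D(v)=\{0\}$, take the point mass at $0$.

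**Lemma 14 (Contraction).** *Let $D$ be a symmetric compact set, and let $\xi$ be a bounded symmetric random vector with $h_D(y)\le\kappa\,\mathbb E|\langle y,\xi\rangle|$ for all $y$. Let $\sigma$ be a uniform sign and $\phi$ a convex nondecreasing function. For any finite family $(F_\ell,y_\ell)$ of numbers and vectors,*
$$\mathbb E\,\phi\big(\max_\ell[F_\ell+\sigma h_D(y_\ell)]\big)\le\mathbb E\,\phi\big(\max_\ell[F_\ell+\kappa\langle y_\ell,\xi\rangle]\big).$$

**Proof.** Let $z=F_\ell+h_D(y_\ell)$ and $z'=F_{\ell'}-h_D(y_{\ell'})$ be the maxima on the left for $\sigma=1$ and $\sigma=-1$. Then $z\ge z'$. Let $Z\ge Z'$ be the maxima on the right at $\xi$ and at $-\xi$, arranged in order. We have
$$Z\ge F_\ell+\kappa|\langle y_\ell,\xi\rangle|,\qquad Z+Z'\ge F_\ell+F_{\ell'}+\kappa|\langle y_\ell-y_{\ell'},\xi\rangle|.$$
Thus $t:=\mathbb EZ-z\ge0$. Subadditivity of $h_D$ gives $\mathbb EZ+\mathbb EZ'\ge z+z'$, that is, $\mathbb EZ'\ge z'-t$. By Jensen's inequality, monotonicity and convexity,
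$$\mathbb E\phi(Z)+\mathbb E\phi(Z')\ge\phi(z+t)+\phi(z'-t)\ge\phi(z)+\phi(z').$$
Since $\xi$ is symmetric, dividing by 2 gives the claim. ∎

To pass from expectations to probabilities, we need to bound an overshoot. For a test family, define the seminorm $\|w\|=\max_\ell|\ell(w)-\ell(0)|$. It satisfies
$$f(b+w)\le f(b)+\|w\|,\qquad 2\|w\|\le f(b+w)+f(b-w).\tag{6}$$

**Lemma 15 (Overshoot).** *Fix $b\in(\mathbb R^n)^N$. Let $\xi=(\xi_0,\dots,\xi_{N-1})$ have independent symmetric components with $|\langle c_j^\ell,\xi_j\rangle|\le1$ for all $j$ and $\ell$. If $q=\mathbb P(f(b+\xi)>1)<\frac12$, then*
$$e:=\mathbb E\big(f(b+\xi)-1\big)_+\le\frac{4q}{1-2q}.$$

**Proof.** Write $\xi=\xi_{<i}+\xi_{\ge i}$, where $\xi_{<i}$ retains the components before $i$ and is zero elsewhere. Let $\tau$ be the first $i\in\{0,\dots,N\}$ with $f(b+\xi_{<i})>1$, and let $\tau=\infty$ if there is none.

Given $\tau=i$, convexity of $f$ and symmetry of $\xi_{\ge i}$ imply that $f(b+\xi)>1$ with probability at least $\frac12$. So $\mathbb P(\tau<\infty)\le2q<1$. In particular, the deterministic event $\tau=0$ does not occur.

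On $\{\tau=i\}$, (6) gives $f(b+\xi)\le2+\|\xi_{\ge i}\|$. The last term is independent of this event. By Jensen's inequality and (6),
$$\mathbb E\|\xi_{\ge i}\|\le\mathbb E\|\xi\|\le\mathbb Ef(b+\xi)\le1+e.$$
Summing over $i$ gives $e\le2q(2+e)$. Since $e$ is finite, the claim follows. ∎

**Theorem 16.** *Let Assumption 13 hold. If $K$ has a barrier function of level at most $\rho<1$, then for every $\lambda>\kappa$,*
$$p^\star(K^\lambda)\le\frac{8\lambda}{\lambda-\kappa}\cdot\frac{\rho}{1-\rho}.$$

**Proof.** Fix a test family and write $b=(b(v_j))_{j<N}$. For $\sigma\in\{-1,1\}^N$, let
$$T_\ell(\mathbf v,\sigma)=\ell(b)+\sum_j\sigma_jh_{D(v_j)}(c_j^\ell).$$
Then $f^\star=\max_\ell T_\ell(\mathbf v,\mathbf 1)$. Take $\sigma$ uniform and independent of $\mathbf v$, and put $X=\max_\ell T_\ell(\mathbf v,\sigma)$.

*Step 1: symmetrization.* Let $\mathbf v'$ be an independent copy of $\mathbf v$. Exchange $v_j$ and $v_j'$ whenever $\sigma_j=-1$, and call the results $\tilde{\mathbf v}$ and $\tilde{\mathbf v}'$. For every test,
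$$T_\ell(\mathbf v,\mathbf 1)+T_\ell(\mathbf v',-\mathbf 1)=T_\ell(\tilde{\mathbf v},\sigma)+T_\ell(\tilde{\mathbf v}',-\sigma).\tag{7}$$
Both pairs of arguments on the right have the law of $(\mathbf v,\sigma)$.

Take for $\ell$ the first maximizer of $T_\ell(\mathbf v,\mathbf 1)$. For a fixed test, $T_\ell(\mathbf v',-\mathbf 1)$ is the value obtained by the causal adversary that minimizes each $\langle c_j^\ell,w_j\rangle$. Given $\mathbf v$, it is therefore at least $-1$ with probability at least $1-\rho$. By (7),
$$(1-\rho)\,\mathbb P(f^\star>1+2\lambda)\le2\,\mathbb P(X>\lambda).\tag{8}$$

*Step 2: contraction.* Given $\mathbf v$, draw independent $\xi_j\sim\nu_{v_j}$. Then $w=b+\xi$ is a causal strategy. Applying Lemma 14 to one coordinate at a time gives
$$\mathbb E[\phi(X)\mid\mathbf v]\le\mathbb E[\phi(f(b+\kappa\xi))\mid\mathbf v]\tag{9}$$
for every convex nondecreasing $\phi$. Each test satisfies $\ell(b+\kappa\xi)=\frac{\kappa+1}2\ell(b+\xi)-\frac{\kappa-1}2\ell(b-\xi)$, so
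$$f(b+\kappa\xi)\le\tfrac{\kappa+1}2f(b+\xi)+\tfrac{\kappa-1}2f(b-\xi).\tag{10}$$
Take $\phi(t)=(t-\kappa)_+$ and $r=\kappa/(\lambda-\kappa)$. Markov's inequality, (9), (10) and the symmetry of $\xi$ give
$$\mathbb P(X>\lambda\mid\mathbf v)\le r\,\mathbb E\big[(f(b+\xi)-1)_+\mid\mathbf v\big].\tag{11}$$

*Step 3: large input sets.* Let $E$ be the event that $h_{D(v_j)}(c_j^\ell)>1$ for some $j$ and $\ell$. Consider the adversary that plays $b(v_j)$ at all times except the first such $j$. At that time it picks $z\in D(v_j)$ with $\langle c_j^\ell,z\rangle>1$ and plays $b(v_j)\pm z$ with a random sign. On $E$, (6) shows that at least one sign gives $f>1$. Hence $\mathbb P(E)\le2\rho$.

*Step 4: conclusion.* Let $q=\mathbb P(f(b+\xi)>1\mid\mathbf v)$, so that $\mathbb Eq\le\rho$. We claim that outside $E$,
$$\mathbb P(X>\lambda\mid\mathbf v)\le(4r+2)q.$$
This is trivial if the right side is at least 1. Otherwise $1-2q>4r/(4r+2)$, and the claim follows from (11) and Lemma 15. Therefore
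$$\mathbb P(X>\lambda)\le2\rho+(4r+2)\rho=\frac{4\lambda}{\lambda-\kappa}\,\rho .$$
Combine this with (8) and Lemma 10. ∎

Symmetry can be dropped at the cost of a constant factor in the margin.

**Corollary 17.** *Let $\kappa=d$ if every $W(v)$ has dimension at most $d$, where $d\ge1$. Alternatively, let $\kappa=\kappa(U-U)$ if $\Sigma$ has the shape of a convex body $U$. If $K$ has a barrier function of level at most $\rho<\frac13$ and $\lambda>\kappa$, then*
$$p^\star(K^{1+3\lambda})\le\frac{24\lambda}{\lambda-\kappa}\cdot\frac\rho{1-3\rho}.$$

**Proof.** Choose a measurable $b(v)\in W(v)$. The larger input set $b(v)+W(v)-W(v)$ satisfies Assumption 13. A causal trajectory of the larger system has the form $x+x'-x''$ for three causal trajectories of $\Sigma$. It therefore stays in $K^1$ with probability at least $1-3\rho$. Apply Lemma 8 and Theorem 16 to the larger system, and use $(K^1)^\lambda=K^{1+3\lambda}$. ∎

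With $d=n$, the corollary covers every system of the form (1).

## 6 Optimality of the Margins

The lower bounds use only the input set $W(v)=vU$, where $v\in\{0,1\}$ equals 1 with a small probability $\delta$. We call the times with $v_j=1$ *active*.

Time is divided into blocks. Each constraint specifies a small set of times in every block, and gives extra weight to the inputs at those times. The directions that it rewards in one block depend on the sets that it specifies in all *later* blocks.

A clairvoyant adversary selects the constraint whose sets are exactly the active times. A causal adversary can match the directions of only a short list of later sets. Those sets will almost entirely miss the later active times.

**Lemma 18.** *Let $U\subset\mathbb R^d$ be nonempty, compact and convex. Let $Y,Y'$ be random vectors in $\mathbb R^d$ defined on a finite set $\Omega$ with the uniform law. Put*
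$$P=\mathbb E\,h_U(Y+Y'),\qquad a_\pm=\max\Big\{\max_{u\in U}\mathbb E\big[\langle\pm Y,u\rangle_+\pm\langle Y',u\rangle\big],\ \ \mathbb E\,h_U(\pm Y')\Big\}.$$
*For every $\varepsilon\in(0,1)$, there are $\delta$, $N$ and a finite set $\mathcal C$ of linear functions on $(\mathbb R^d)^N$ such that:*

1. *With probability at least $1-\varepsilon$, some $c\in\mathcal C$ and some choice of $w_j\in v_jU$ satisfy $c(w)\ge P-\varepsilon$.*
2. *For every causal adversary, with probability at least $1-\varepsilon$, all $c\in\mathcal C$ satisfy $-a_--\varepsilon\le c(w)\le a_++\varepsilon$.*

**Proof.** Let $H\ge1$ bound $|\langle Y,u\rangle|+|\langle Y',u\rangle|$ on $\Omega\times U$. Then $|a_\pm|\le H$. Set $\eta=\varepsilon/(5H)$. Choose integers $S\ge1/\eta$ and $L\ge|\Omega|/\eta^2$, and put $\delta=\eta^2/(4S^2L)$.

*Step 1: blocks and labels.* We construct consecutive time blocks $J_1,\dots,J_S$, starting with the last. Write $n_s=\delta|J_s|$, and let $O_s$ be the set of active times in $J_s$.

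Suppose $J_{s+1},\dots,J_S$ have been constructed. A *tail after $s$* is a tuple $(I_{s+1},\dots,I_S)$ with $I_r\subseteq J_r$ and $|I_r|\le2n_r$. Let $\mathcal A_s$ be the finite set of these tails. For $s=S$ it consists of the empty tuple.

Each time $j\in J_s$ carries a deterministic *label* $\omega_j:\mathcal A_s\to\Omega$, and every function from $\mathcal A_s$ to $\Omega$ is used exactly $m_s$ times. By the law of large numbers, we can choose $m_s$ so large that, with probability at least $1-\eta/S$, every label occurs at between $(1-\eta)\delta m_s$ and $(1+\eta)\delta m_s$ active times.

Let $\mathcal E$ be the event that this holds in all blocks, so $\mathbb P(\mathcal E)\ge1-\eta$. On $\mathcal E$ we have $|O_s|\le2n_s$. Moreover, every function $F$ of the label with $|F|\le H$ satisfies
$$\Big|\frac1{n_s}\sum_{j\in O_s}F(\omega_j)-\mathbb EF(\omega)\Big|\le\eta H.\tag{12}$$
Here $\omega$ is a uniformly random label. Its values $\omega(t)$, for $t\in\mathcal A_s$, are independent and uniform on $\Omega$.

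*Step 2: the constraints.* For $I=(I_1,\dots,I_S)\in\mathcal A_0$, write $I_{>s}=(I_{s+1},\dots,I_S)$ and define
$$c_{I,s}(w)=\frac1{n_s}\sum_{j\in J_s}\Big\langle\mathcal I_{I_s}(j)\,Y\big(\omega_j(I_{>s})\big)+Y'\big(\omega_j(I_{>s})\big),\ w_j\Big\rangle .$$
Let $\mathcal C$ consist of the functions $c_I=\frac1S\sum_sc_{I,s}$.

On $\mathcal E$, take $I=(O_1,\dots,O_S)$ and maximize over each $w_j$. By (12), every block contributes at least $P-\eta H$. This proves part 1.

*Step 3: few tails are favored.* Fix a causal adversary. For $\theta\in\Omega$, let $g(\theta,u)=\langle Y(\theta),u\rangle_++\langle Y'(\theta),u\rangle$. For $t\in\mathcal A_s$, put
$$\Gamma_s(t)=\frac1{n_s}\sum_{j\in O_s}g(\omega_j(t),w_j).$$
Then $c_{I,s}(w)\le\Gamma_s(I_{>s})$. Call $t$ *favored* if $\Gamma_s(t)>a_++2\eta H$.

We claim that on $\mathcal E$, fewer than $L$ tails after $s$ are favored. Take distinct tails $t_1,\dots,t_L$ and define
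$$F(\omega)=\max_{u\in U}\frac1L\sum_{i=1}^Lg(\omega(t_i),u).$$
The empirical law of $\omega(t_1),\dots,\omega(t_L)$ has expected $\ell^1$ distance at most $\sqrt{|\Omega|/L}\le\eta$ from the uniform law. Hence $\mathbb EF(\omega)\le a_++\eta H$. By (12),
$$\frac1L\sum_{i=1}^L\Gamma_s(t_i)\le\frac1{n_s}\sum_{j\in O_s}F(\omega_j)\le a_++2\eta H.$$
So $t_1,\dots,t_L$ are not all favored, which proves the claim.

*Step 4: favored tails miss the active times.* For each $s$, list the favored tails after $s$ in a fixed order, keeping at most $L$. By causality, this list is independent of $O_{s+1},\dots,O_S$. Conditionally on the list, a component $I_r$ of a listed tail has $\mathbb E|I_r\cap O_r|\le2\delta n_r$.

Apply Markov's inequality and a union bound. Outside an event of probability at most $S^2L\cdot2\delta/\eta=\eta/2$, all components of all listed tails satisfy
$$|I_r\cap O_r|\le\eta n_r.\tag{13}$$
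On $\mathcal E$, the lists contain every favored tail.

*Step 5: conclusion.* Assume $\mathcal E$ and (13), and fix any $I\in\mathcal A_0$. Let $s\ge1$ be the first index for which $I_{>s}$ is favored, with $s=S+1$ if there is none.

- For $r<s$, the tail $I_{>r}$ is not favored, so $c_{I,r}(w)\le a_++2\eta H$.
- For $r=s$, we have $c_{I,r}(w)\le2H\le a_++3H$.
- For $r>s$, the terms containing $Y$ contribute at most $\eta H$ by (13). Those containing $Y'$ contribute at most $\mathbb Eh_U(Y')+\eta H$ by (12). So $c_{I,r}(w)\le a_++2\eta H$.

Averaging over the blocks gives $c_I(w)\le a_++2\eta H+3H/S\le a_++\varepsilon$.

Replacing $(Y,Y')$ by $(-Y,-Y')$ leaves the blocks and labels unchanged and negates each $c_I$. Steps 3–5 then give $c_I(w)\ge-a_--\varepsilon$. The exceptional events have total probability at most $2\eta\le\varepsilon$. ∎

For a convex body $U\subset\mathbb R^d$, define the *critical margin* $\lambda^\star(U)$ as the infimum of those $\lambda>0$ for which some finite constant $C$ satisfies
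$$p^\star(K^\lambda)\le C\,p^{\rm c}(K)$$
for all systems of shape $U$, in all dimensions, and all tubes. We can now prove the main result.

**Theorem 19 (Critical Margin).** *Let $U\subset\mathbb R^d$ be a convex body.*

1. *If $U$ is symmetric, then $\lambda^\star(U)=\kappa(U)$.*
2. *If $U$ is a simplex, then $\lambda^\star(U)=d$.*
3. *In general, $\frac12(\kappa(U-U)-1)\le\lambda^\star(U)\le3\kappa(U-U)+1$.*

*Moreover, let $\lambda$ lie below the value in part 1 or 2, or below the lower bound in part 3. For every $\rho>0$, there are a system of shape $U$ with convex graph and a polyhedral tube $K$ such that $K$ has a barrier function of level at most $\rho$, but $p^\star(K^\lambda)\ge1-\rho$.*

**Proof.** The upper bounds follow from Lemma 8, Theorems 16 and 12, and Corollary 17. When $p^{\rm c}(K)$ is not small, use $p^\star\le1$ instead.

For the lower bounds, suppose that data for Lemma 18 satisfy
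$$a_++\lambda(a_++a_-)<P.\tag{14}$$
Let $\Sigma$ be the shift register on $(\mathbb R^d)^N$ that starts at zero and stores the last $N$ inputs $w_j\in v_jU$. With $\mathcal V=[0,1]$, its graph is convex. Identify $x_N$ with $w$. Put $K_k=\mathbb R^{dN}$ for $k\ne N$, and
$$K_N=\{w:\ -a_--\varepsilon\le c(w)\le a_++\varepsilon\ \text{ for all }c\in\mathcal C\}.$$
Lemma 18 gives $p^{\rm c}(K)\le\varepsilon$, so $K$ has a barrier function of level at most $\varepsilon$. On $K_N^\lambda$, every $c\in\mathcal C$ is at most $a_++\varepsilon+\lambda(a_++a_-+2\varepsilon)$. For small $\varepsilon$ this is less than $P-\varepsilon$, and hence $p^\star(K^\lambda)\ge1-\varepsilon$. It remains to choose the data.

*Part 1.* Let $\lambda<\kappa(U)$. By (2), there is a vector $Y_0$, uniform on a finite family closed under negation, with
$$\mathbb Eh_U(Y_0)>\lambda,\qquad\max_{u\in U}\mathbb E|\langle Y_0,u\rangle|=1.$$
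Choose $y$ with $h_U(y)=1$. Let $(Y,Y')$ equal $(4Y_0,0)$ with probability $\frac12$, and equal $(0,2y)$ or $(0,-2y)$ with probability $\frac14$ each. Then $a_\pm=1$ and $P>1+2\lambda$, so (14) holds.

*Part 2.* Use the affine copy $U=\operatorname{conv}\{e_1,\dots,e_{d+1}\}\subset\mathbb R^{d+1}$ of the simplex. Let $Y$ be uniform on the vectors $e_i$, and let $Y'=0$. Then $P=1$, $a_+=1/(d+1)$ and $a_-=0$. So (14) holds for $\lambda<d$.

*Part 3.* Translate $U$ so that it contains $0$, and let $1+2\lambda<\kappa(U-U)$. By (2), there is a symmetric $Y_0$, uniform on a finite family, with $\mathbb Eh_{U-U}(Y_0)>1+2\lambda$ and $\max_{u\in U-U}\mathbb E|\langle Y_0,u\rangle|=1$. For $(Y,Y')=(2Y_0,0)$, we get $P=\mathbb Eh_{U-U}(Y_0)$ and $a_\pm\le1$. Again (14) holds. ∎

The same arguments give a sharp prophet inequality for expectations.

**Corollary 20.** *Let $\Sigma$ have symmetric shape $U$ and uniformly bounded input sets. For every $N$ and every seminorm $|\cdot|$ of $x=(x_1,\dots,x_N)$,*
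$$\mathbb E\max_{\text{trajectories}}|x|\le\big(1+2\kappa(U)\big)\sup_{\text{causal}}\mathbb E|x|.$$
*For each $U$, the constant is best possible.*

**Proof.** Let $V$ be the supremum on the right. Approximate the seminorm from below by maxima $f$ of finite symmetric families of linear functions of $x$. Relations (7), (9) and (10) hold for these families. Taking expectations gives
$$\mathbb Ef^\star-V\le2\,\mathbb EX\le2\,\mathbb Ef(b+\kappa\xi)\le2\kappa V,$$
with $\kappa=\kappa(U)$. Monotone convergence proves the inequality.

For sharpness, use the data from part 1 above and the seminorm $\max_{c\in\mathcal C}|c(w)|$. It is bounded by $\Phi=\frac HS\sum_s|O_s|/n_s$. This variable has mean $H$ and lies in $[(1-\eta)H,2H]$ on $\mathcal E$. So the complement of $\mathcal E$ contributes at most $2\eta H$ to a causal expectation, and the other exceptional events contribute at most $2\eta H$. Thus $V\le1+2\varepsilon$, while the left side is at least $(1-\varepsilon)(P-\varepsilon)$. Let $\varepsilon\to0$ and then $\lambda\uparrow\kappa(U)$. ∎

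## 7 Gain Margins

If $K_k$ is a half-space, then $K_k^\lambda$ is the whole space. For safe sets of this kind, it is better to keep the set and amplify the input.

Call the input law *symmetric about $\bar w$* if the random sets $W(v)-\bar w$ and $\bar w-W(v)$ have the same distribution. For $\gamma>0$, define
$$\Sigma_\gamma:\qquad x^+\in Ax+\bar w+\gamma\,(W(v)-\bar w).$$
Below, $p^\star$ always refers to the original system $\Sigma$.

**Theorem 21 (Critical Gain).** *Let $\Sigma$ have symmetric shape $U$ and an input law symmetric about $\bar w$. Suppose that $\Sigma_\gamma$ has a barrier function for $K$ of level at most $\rho<\frac12$.*

1. *If $U$ is a segment and $\gamma=3$, then $p^\star(K)\le4\rho/(1-2\rho)$.*
2. *If $\gamma>1+2\kappa(U)$, then*
$$p^\star(K)\le\frac{16(\gamma-1)}{\gamma-1-2\kappa(U)}\cdot\frac\rho{1-2\rho}.$$

*Conversely, for $\gamma<1+2\kappa(U)$ and any $\rho\in(0,\frac12)$, there is a system satisfying these hypotheses with $p^\star(K)\ge1-\rho$. Its tube can be a constant polyhedron and its barrier function time-invariant.*

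**Proof.** Let $\bar x_0=x_0$ and $\bar x_{k+1}=A\bar x_k+\bar w$. The trajectories of $\Sigma_\gamma$ are the sequences $\bar x+\gamma(x-\bar x)$, where $x$ is a trajectory of $\Sigma$.

By the recursion (15) in Appendix A.2, the causal failure probability depends on the input only through the law of the random set. By symmetry, causal adversaries of $\Sigma_\gamma$ therefore leave the reflected tube $2\bar x-K$ with probability at most $\rho$. Hence the sets
$$L_k=\bar x_k+\gamma^{-1}\big((K_k-\bar x_k)\cap(\bar x_k-K_k)\big)$$
satisfy $p^{\rm c}(L)\le2\rho<1$ for $\Sigma$. In particular, they are nonempty. With $\lambda=(\gamma-1)/2$, we have $L_k^\lambda\subseteq K_k$. Parts 1 and 2 now follow from Lemma 8 and Theorems 12 and 16.

For the converse, take the shift register from part 1 of Theorem 19, with $\bar w=0$, $\varepsilon\le\rho$ and $\gamma(1+\varepsilon)<P-\varepsilon$. Append a second shift register with no input, initialized so that its last coordinate $z$ equals 1 at time $N$ and 0 at all other times. Let $K$ be the polyhedron
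$$|c(x)|\le\gamma(1+\varepsilon)+H'(1-z),\qquad c\in\mathcal C.$$
Here $H'$ bounds every $|c|$ on the bounded set of states reachable by $\Sigma_\gamma$. A trajectory of $\Sigma_\gamma$ can leave $K$ only at time $N$, and a causal one does so with probability at most $\varepsilon$. Lemma 8 supplies a time-invariant barrier function. Part 1 of Lemma 18 gives $p^\star(K)\ge1-\varepsilon$. ∎

**Remark 22.** Parts 1 and 2 extend to nonlinear systems $x^+\in F(x)+W(v)$ with $K=\{\psi\le0\}$, provided that $\psi$ and the components of $F$ are finite, convex and coordinatewise nondecreasing. In that case the safe input sequences of length $N$ form a closed convex set. A barrier function bounds the causal failure probability for any dynamics. We may therefore apply the theorem to the shift register that stores the inputs, and then let $N\to\infty$.

## 8 Numerical Example

**Example 23.** Let $Q$ be any $n\times n$ matrix of spectral norm at most 1, and let $v$ be uniform on $\{-1,1\}^n$. Consider
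$$y^+\in Qy+[-1,1]\,v,\qquad s^+=s+5,$$
with the safe cone $K=\{\|y\|_2\le s\}$. For $Q=I$ and $n>25$, some input sequences drive the state out of $K$. The system is defined on all of $\mathbb R^{n+1}$, where nonnegative concave functions are constant.

Put $r(y)=(\|y\|_2^2+R^2)^{1/2}$ with $R=9n/2$, and let
$$B(y,s)=\exp\big((r(y)-s)/3\big).$$
Then $B\ge1$ outside $K$. The gradient of $r$ has norm at most 1, and its Hessian has norm at most $1/R$. With $g=\nabla r(Qy)$ and $|u|\le1$, it follows that
$$r(Qy+3uv)\le r(y)+3|\langle g,v\rangle|+1.$$
Since $\mathbb Ee^{|\langle g,v\rangle|}\le2e^{1/2}$, the system $\Sigma_3$ with $\bar w=(0,5)$ satisfies
$$\mathbb E\sup B(y^+,s^+)\le2e^{-5/6}B(y,s)\le B(y,s).$$
From $y_0=0$ and $s_0=9n/2+30$, the level is $e^{-10}$. Theorem 21 gives
$$p^\star(K)\le\frac{4e^{-10}}{1-2e^{-10}}<2\cdot10^{-4}$$
over an infinite horizon, for every $n$ and every such $Q$.

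## 9 Conclusion

For linear dynamics with additive i.i.d. input sets and convex safe sets, ordinary barrier functions characterize clairvoyant safety up to a margin and a constant factor. The margin depends only on the shape of the input sets. We determined it exactly for all symmetric shapes and for simplices. For other shapes, we bounded it above and below in terms of $\kappa(U-U)$, and its exact value remains open.

The extremal systems have very large dimension, so the lower bounds do not rule out smaller margins in a fixed dimension. Example 9 shows that no margin suffices for general convex maps on a bounded state space, even in dimension three.

## A Deferred Proofs

### A.1 Proof of Lemma 2

The function $s(x,v,y)=h_{G(x,v)}(y)$ is finite and concave in $(x,v)$. For fixed $v$ and $y$, the sum $s(\cdot,v,y)+s(\cdot,v,-y)$ is nonnegative and concave on $\mathbb R^n$, so it is constant. Both summands are therefore affine, and
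$$s(x,v,y)=\langle a(v,y),x\rangle+s(0,v,y).$$
The term $\langle a(v,y),x\rangle=\lim_{t\to\infty}s(tx,v,y)/t$ is sublinear in $y$. Replacing $x$ by $-x$ shows that its negative is sublinear too, so it is linear in $y$. Thus $G(x,v)=A(v)x+G(0,v)$.

Now apply convexity of the graph at $(x,v)$ and $(-x,v')$. It shows that $(A(v)-A(v'))x$ stays bounded as $x$ ranges over $\mathbb R^n$. Hence $A(v)=A(v')$. ∎

### A.2 Measurability and Proof of Lemma 8

We use two standard facts about measurable maps with nonempty compact values [20, Theorems 14.5 and 14.37]. First, such a map has countably many measurable selections whose values are dense in each of its values. Second, the maximum over it of an upper semicontinuous function, or of a Carathéodory function, is measurable and is attained by a measurable selection. These facts justify the choices of points and bases in Section 5. They also make the supremum in (4) measurable; for lower semicontinuous functions it is a supremum over the dense selections.

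Let $B$ be a barrier function, and let $\tau$ be the exit time of a causal trajectory. Then $B_{k\wedge\tau}(x_{k\wedge\tau})$ is a nonnegative supermartingale that is at least 1 when $\tau\le k$. So $p^{\rm c}(K)\le B_0(x_0)$.

Conversely, define $V_N^N=\mathcal I_{\mathbb R^n\setminus K_N}$ and, for $k<N$,
$$V_k^N(x)=\max\Big\{\mathcal I_{\mathbb R^n\setminus K_k}(x),\ \mathbb E\sup_{w\in W(v)}V_{k+1}^N(Ax+w)\Big\}.\tag{15}$$
These functions take values in $[0,1]$ and are lower semicontinuous by Fatou's lemma. Consider the adversary that always uses the first of the dense selections to come within $\varepsilon/N$ of the supremum in (15). It is causal, and it exits by time $N$ with probability at least $V_0^N(x_0)-\varepsilon$. Hence $V_0^N(x_0)\le p^{\rm c}(K)$.

As $N\to\infty$, the functions $V_k^N$ increase to lower semicontinuous limits $B_k$. By monotone convergence, these form a barrier function of level at most $p^{\rm c}(K)$. For a constant tube, $V_k^N$ depends only on $N-k$, so $B_k$ does not depend on $k$. ∎
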